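# Pose consensus based on the dual quaternion logarithm without a common inertial frame

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how closely agents must agree on the inertial frame in the logarithmic pose consensus protocol of Savino, Pimenta, Shah and Adorno. Each agent is a velocity-controlled rigid body that measures itself and its neighbors in its own frame and takes the logarithms there. On the sphere of unit quaternions, let the frames lie within distance $\alpha$, and the initial attitudes within distance $R$, of an unknown reference. For uniformly strongly connected networks, fixed or switching, we find the exact worst-case convergence radius for every $\alpha<\pi$. It equals $\pi-\alpha$ when $\alpha\le\pi/2$. If only directed spanning trees are assumed, the radius is $\pi-\Theta(\alpha^{2/3})$ as $\alpha\to0$. Arbitrarily small misalignment can create exponentially stable deadlocks, even on weighted undirected graphs. Replacing the logarithm by the Cayley map restores the radius $\pi-\alpha$ under the spanning tree assumption. For $\alpha\le\pi/2$, no continuous protocol that is ignorant of the reference converges uniformly with a larger radius.

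## 1. Introduction

Consensus protocols let a team of robots agree on a common value using information about neighbors only. When that value is a pose, the state space is curved and linear averaging is unavailable. Savino et al. [1] overcome this by averaging logarithms of unit dual quaternions. Their closed loop is exactly linear, so it converges on every directed graph with a spanning tree, provided that no initial attitude equals $-1$.

One piece of global information remains. A logarithm has a base point, and the closed loop is linear because all agents use the same inertial frame. In the experiment of [1], a motion capture system supplies it. Robots that rely on their own compasses or odometry take logarithms at different base points, and their errors can be large. We ask how much disagreement about the frame the protocol tolerates.

Earlier work treats the two extremes. Thunberg et al. [2] prove attitude synchronization under switching topologies for rotation angles below $180^\circ$ with a common frame, and below $90^\circ$ with relative measurements. Other parameterizations and full poses are treated in [3]. On spheres, relative protocols converge in an open hemisphere [4]. Markdahl et al. [5] obtain almost-global convergence of gradient protocols on undirected graphs, whereas Sidorenko and Thunberg [6] give directed counterexamples in discrete time. Misaligned frames have been studied for agents in Euclidean space by Ahn et al. [7] and Meng et al. [8]. There the error rotates a measurement, a command or a desired displacement. In our model it has no effect on positions and acts only through the curvature of the rotation group. We know of no earlier convergence radius for agent-dependent base points between the two extremes.

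The underlying geometric question is when a spherical cap is convex in logarithmic coordinates based at another point. Loeper's work on optimal transport [9] implies this for hemispheres containing the base point. Scieur et al. [10] treat small balls in general manifolds, seen from their own points. We need large caps, and base points outside the cap.

### 1.1. Statement of Contributions and Paper Organization

Distances are measured on the quaternion sphere, so rotation angles are twice as large. The contributions are as follows.

1. For uniformly strongly connected networks and arbitrarily time-varying frames within distance $\alpha$ of a reference, we find the exact worst-case convergence radius (Theorem 6).
2. We show that almost-global convergence can be destroyed by arbitrarily small misalignment, on an undirected network that depends on $\alpha$ (Theorem 7).
3. Under the spanning tree assumption of [1], the loss of radius for small $\alpha$ has exact order $\alpha^{2/3}$ (Theorem 8). The two connectivity assumptions, which give the same radius in a common frame, therefore separate. The constant in this order is bounded but not determined.
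4. A Cayley protocol attains the radius $\pi-\alpha$ under the spanning tree assumption. For $\alpha\le\pi/2$, this is optimal among continuous, uniformly convergent protocols (Theorems 10 and 11).

Section 2 fixes notation and Section 3 gives the geometric estimates. Section 4 contains the consensus theorems, which Section 5 applies to formations. Section 6 evaluates the radii and Section 7 concludes. The longer computations are in the appendices.

## 2. Mathematical Preliminaries

### 2.1. Algebraic Graph Theory

A *network* of $n$ agents is a piecewise constant nonnegative adjacency matrix $A(t)=[a_{ij}(t)]$ with zero diagonal. It takes finitely many values, and its switching times are separated by a positive dwell time. Agent $i$ *observes* $j$ when $a_{ij}>0$, which is an edge from $j$ to $i$.

The network is *rooted* if, for some $T$, the union of its graphs over every interval of length $T$ has a directed spanning tree. It is *strongly connected* if these unions are strongly connected. Fixed graphs are a special case.

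A set of agents is *closed* in a graph if no member observes a nonmember. A nonempty closed set contains the root of every spanning tree, and it contains all agents if the graph is strongly connected.

**Fact 1** ([11]). *On a rooted network there are $K,\lambda>0$ such that every solution of $\dot z_i=\sum_j a_{ij}(z_j-z_i)$ satisfies $\operatorname{diam}z(t)\le Ke^{-\lambda(t-t_0)}\operatorname{diam}z(t_0)$ for $t\ge t_0$, where $\operatorname{diam}z=\max_{i,j}|z_i-z_j|$.*

Reference [11] gives uniform asymptotic agreement, which is exponential by linearity.

### 2.2. Quaternions and dual quaternions

We identify the quaternions with $\mathbb R^4$ and the pure quaternions with $\mathbb R^3$. Let $d$ be the geodesic distance on the unit sphere $\mathbb S^3$, and let $B(o,\varrho)$ be the closed cap of center $o$ and radius $\varrho$. Put $s(t)=t/\sin t$. The map
$$\exp y=\cos|y|+y/s(|y|)$$
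is a diffeomorphism from $\mathbb B=\{y\in\mathbb R^3:|y|<\pi\}$ onto $\mathbb S^3\setminus\{-1\}$, with inverse $\log$.

A pose with attitude $r$ and position $p$ is the unit dual quaternion $\underline x=r+\varepsilon pr/2$. As in [1], its logarithm is $\underline y=\log r+\varepsilon p/2$. The matrix $Q_8$ is defined by $\operatorname{vec}_8\dot{\underline x}=Q_8(\underline x)\operatorname{vec}_6\dot{\underline y}$, and $\overset{+}{H}_8(\underline c)$ is the matrix of left multiplication by $\underline c$.

## 3. The logarithmic mapping in a displaced frame

Let $c\in\mathbb S^3$ be the attitude of a frame. For $r,q\ne-c$, define
$$\gamma(\tau)=c\exp\big((1-\tau)\log(c^*r)+\tau\log(c^*q)\big),\qquad F(c,r,q)=\gamma'(0).\tag{1}$$
Thus $\gamma$ is the straight segment from $r$ to $q$ as seen in that frame. The map $F$ is smooth, and $F=q-r+O(|q-r|^2)$ uniformly on compact sets.

Define $\varrho^*(\beta)=\pi-\beta$ for $0\le\beta\le\pi/2$. For $\pi/2<\beta<\pi$, let $\varrho^*(\beta)$ be the solution $\varrho\in(0,\pi-\beta)$ of
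$$s(\beta-\varrho)\sin\varrho=\sin\beta.\tag{2}$$
Fact 14 in Appendix A shows that $\varrho^*$ is well defined and nonincreasing.

**Lemma 2.** *Let $\beta=d(c,o)<\pi$ and $\varrho<\varrho^*(\beta)$. If $q\ne r$ and $d(o,q)\le d(o,r)=\varrho$, then*
$$\langle o,F(c,r,q)\rangle>0.\tag{3}$$
*If $\beta\le\pi/2$, the set $\log(c^*B(o,\varrho))$ is also convex.*

*Proof.* By left multiplication, assume $c=1$ and $o=\cos\beta+e\sin\beta$, with $e$ a pure unit quaternion. With $\rho=|y|$, the logarithmic image of the cap is $\{\Psi\le0\}$, where
$$\Psi(y)=s(\rho)\big(\cos\varrho-\langle o,\exp y\rangle\big)=G(\rho)-\sin\beta\,\langle e,y\rangle,\qquad G(\rho)=s(\rho)(\cos\varrho-\cos\beta\cos\rho).\tag{4}$$
The Taylor series of $\rho\cot\rho$ and $\rho/\sin\rho$ give, for $\rho<\pi$,
$$G(\rho)=G(0)+2\sum_{m\ge1}\zeta(2m)\,g_m\,(\rho/\pi)^{2m},\qquad g_m=\cos\beta+(1-2^{1-2m})\cos\varrho.$$
Note that $\cos\beta+\cos\varrho>0$, because $\beta+\varrho<\pi$.

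If $\beta\le\pi/2$, then
$$g_m=2^{1-2m}\cos\beta+(1-2^{1-2m})(\cos\beta+\cos\varrho)>0.$$
Hence $\Psi$ is strictly convex on $\mathbb B$, which proves the last assertion.

If $\beta>\pi/2$, the cap lies in $\{\rho\ge\rho_0\}$, where $\rho_0=\beta-\varrho>0$. Differentiating $G$ and using Fact 14 gives
$$G'(\rho_0)=\sin\beta-s(\beta-\varrho)\sin\varrho>0.\tag{5}$$
Here the $g_m$ increase to a positive limit. Let $m_0$ be the first index with $g_{m_0}\ge0$. Every term in the series of $G'(\rho)/\rho^{2m_0-1}$ is nondecreasing. Therefore $G'$ is positive and strictly increasing on $[\rho_0,\pi)$. For distinct $y,y'$ with norms $\rho,\rho'\ge\rho_0$, it follows that
$$\Psi(y')-\Psi(y)-d\Psi_y(y'-y)=\big[G(\rho')-G(\rho)-G'(\rho)(\rho'-\rho)\big]+G'(\rho)\Big(\rho'-\frac{\langle y,y'\rangle}{\rho}\Big)>0.$$

In both cases, $y=\log r$ and $y'=\log q$ satisfy $d\Psi_y(y'-y)<\Psi(y')-\Psi(y)\le0$. Since $\Psi(y)=0$, the left side equals $-s(|y|)\langle o,F\rangle$. ∎

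The lemma applies to every cap with $\beta+\varrho<\sigma$, where
$$\sigma=\inf_{0\le\beta<\pi}\big(\beta+\varrho^*(\beta)\big).$$
We have $2\pi/3\le\sigma<\pi$. Indeed, if $\beta>\pi/2$, $\varrho>0$ and $\beta+\varrho\le2\pi/3$, then all $g_m\ge g_1>0$, so $G'(\rho_0)>0$ and $\varrho<\varrho^*(\beta)$. Numerically $\sigma\approx2.669$, but no proof uses this value.

Near $-c$, small caps need not be convex in logarithmic coordinates. There we use hyperbolic balls instead. The Klein metric on $\mathbb B$ is
$$\|v\|_y^2=\frac{|v|^2}{\delta}+\frac{\langle y,v\rangle^2}{\delta^2},\qquad\delta=\delta(y)=\pi^2-|y|^2.$$
The next lemma, proved in Appendix A, shows that the segments (1) bend less than every hyperbolic sphere.

**Lemma 3.** *Let $0\le R<\pi-\alpha-40\alpha^{2/3}$, $c\in B(1,\alpha)$, and let $r,q\in B(1,R)$ be distinct. Then $\gamma([0,1])\subset B(1,R)$, and $y(\tau)=\log\gamma(\tau)$ satisfies $\|y''\|_y\le\|y'\|_y^2$.*

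## 4. Consensus Protocols

### 4.1. Pose consensus in private frames

Agent $i$ has a frame $\underline c_i(t)$ with attitude $c_i(t)$. It measures $\underline y_{ij}=\log(\underline c_i^*\underline x_j)$ for itself and its neighbors, and executes the protocol of [1] as if its frame were the inertial one:
$$\operatorname{vec}_8\dot{\underline x}_i=-\overset{+}{H}_8(\underline c_i)\,Q_8(\underline c_i^*\underline x_i)\sum_j a_{ij}\operatorname{vec}_6(\underline y_{ii}-\underline y_{ij}).\tag{6}$$
The first factor only expresses the command in world coordinates, and the agent does not need to know it. Sensing the neighbors is essential. If agents with constant frames merely exchanged $\underline y_{ii}$, the frame errors would remain in the final poses. Quaternion signs are part of the measurements; Corollaries 9 and 12 explain how to obtain them.

The position of $\underline c_i^*\underline x_j$ is an affine function of $p_j$. Hence (6) is equivalent to
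$$\dot r_i=\sum_j a_{ij}F(c_i,r_i,r_j),\qquad\dot p_i=\sum_j a_{ij}(p_j-p_i).\tag{7}$$
In particular, the origins of the frames are irrelevant.

**Definition 4.** A protocol *guarantees consensus for $(\alpha,R)$* on a class of networks if the following holds for every network in the class, all measurable frames with $c_i(t)\in B(1,\alpha)$, and all initial poses with $r_i(0)\in B(1,R)$. The solution exists for all $t\ge0$, and all poses converge exponentially to one constant pose.

For protocol (6), let $R_{\rm sc}(\alpha)$ and $R_{\rm rt}(\alpha)$ be the suprema of such $R$ for strongly connected and rooted networks, respectively. By left invariance, the center $1$ can be replaced by any attitude, which the agents need not know.

Call a $C^1$ function $f$ *admissible* on a cap if
$$df_r\big(F(c,r,q)\big)<0$$
whenever $c\in B(1,\alpha)$ and $r,q$ are distinct points of the cap with $f(q)\le f(r)$. The following criterion uses the maximum-type Lyapunov method of [11, 12]. We prove it because our frames may vary arbitrarily.

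**Lemma 5.** *Suppose that $f_0(r)=-\operatorname{Re}r$ is admissible on $B(1,R')$, where $R<R'<\pi-\alpha$. Put $\mathcal K=B(1,R)$.*

*(a) System (7) guarantees consensus for $(\alpha,R)$ on strongly connected networks.*

*(b) It does so on rooted networks if, in addition, every $z\in\mathcal K$ is the unique minimizer on $\mathcal K$ of a function $f_z$ admissible on $\mathcal K$.*

*In both cases the attitudes remain in $\mathcal K$.*

*Proof.* For admissible $f$, the function $M_f(t)=\max_i f(r_i(t))$ has a nonpositive derivative almost everywhere while the agents remain in the cap. Taking $f=f_0$ gives invariance of $\mathcal K$ and global existence.

Let $t_k\to\infty$. Along a subsequence, $r(t_k+\cdot)$ converges locally uniformly on $\mathbb R$ to some $\bar r$, and $A(t_k+\cdot)$ converges almost everywhere to a network $\bar A$. By the dwell time, $\bar A$ has the same connectivity property, with a possibly larger $T$. For every admissible $f$ we have $\max_i f(\bar r_i(t))\equiv M_f(\infty)$. Passing to the limit in integral form gives, for a constant $L$ and almost every $t$,
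$$|\dot{\bar r}_i|\le L\sum_j\bar a_{ij}|\bar r_j-\bar r_i|,\qquad\frac d{dt}f(\bar r_i)\le\sum_j\bar a_{ij}H(\bar r_i,\bar r_j),\tag{8}$$
where $H(r,q)=\max_{c\in B(1,\alpha)}df_r(F(c,r,q))$ is continuous.

Let $z$ maximize $f$ among the points $\bar r_i(0)$, and put $I(t)=\{i:\bar r_i(t)=z\}$. Suppose that $\bar A$ is constant on $(t',t)$. If some $i\in I(t)$ observed an agent outside $I(t)$ on this interval, the second bound in (8) would be negative just before $t$. Then $f(\bar r_i)$ would exceed $M_f(\infty)$, which is impossible. So $I(t)$ is closed on $(t',t)$. The first bound in (8) and Grönwall's inequality, applied backward, show that its members stay at $z$ on $[t',t]$.

Thus $I(t)$ can only grow as $t$ decreases. For all sufficiently negative $t$, it equals a fixed nonempty set $I_z$ that is closed in every graph occurring at those times.

In case (a), $I_z$ contains all agents, and (8) keeps them at $z$ up to time $0$. In case (b), suppose that $\bar r(0)$ is not a consensus. Then $f_z$ is maximized among the $\bar r_i(0)$ at some $z'\ne z$. The argument above gives disjoint nonempty closed sets $I_z$ and $I_{z'}$, contradicting rootedness. In both cases, $\operatorname{diam}r(t)\to0$.

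Finally, in $\mathbb R^4$ we have $\dot r_i=\sum_j a_{ij}(r_j-r_i)+O((\operatorname{diam}r)^2)$. Fact 1, variation of constants and Grönwall's inequality make the decay exponential. The positions obey Fact 1 directly. All velocities therefore decay exponentially, and the poses have a common limit. ∎

### 4.2. Strongly connected networks

**Theorem 6.** *For every $\alpha\in[0,\pi)$, $R_{\rm sc}(\alpha)=\varrho^*(\alpha)$. In particular, $R_{\rm sc}(\alpha)=\pi-\alpha$ exactly when $\alpha\le\pi/2$.*

*Proof.* If $R<R'<\varrho^*(\alpha)$, Lemma 2 with $o=1$ and the monotonicity of $\varrho^*$ show that $f_0$ is admissible on $B(1,R')$. Lemma 5(a) gives the lower bound.

If $R\ge\pi-\alpha$, the initial state $r_i=-c_i$ is allowed, and (6) is undefined there. It remains to treat $\alpha>\pi/2$ and $\varrho^*(\alpha)<R<\pi-\alpha$.

Take an undirected ring with unit weights, and set
$$e_i=\hat\imath\cos\frac{2\pi i}n+\hat\jmath\sin\frac{2\pi i}n,\qquad c_i=\exp(\alpha e_i),\qquad r_i=\exp(\varrho e_i).$$
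Let $y_{ij}=\log(c_i^*r_j)$. The vector $y_{ii}$ is parallel to $e_i$, and the components of $y_{i,i\pm1}$ orthogonal to $e_i$ cancel. All agents lie on the boundary of $B(1,\varrho)$, so (4), with $\beta=\alpha$, gives
$$-\sin\alpha\,\langle e_i,y_{ij}\rangle=G(|y_{ij}|).$$
The configuration is therefore an equilibrium if $G(\rho_1)=G(\rho_0)$, where $\rho_0=\alpha-\varrho$ and $\rho_1=d(c_i,r_{i+1})$.

As $n\to\infty$, $\rho_1$ decreases to $\rho_0$. By the identity in (5) and Fact 14, for large $n$ the difference $G(\rho_1)-G(\rho_0)$ is positive at $\varrho=\varrho^*(\alpha)/2$ and negative at $\varrho=R$. It vanishes in between, which gives a non-consensus equilibrium in $B(1,R)$. ∎

For $\alpha\le\pi/2$, this proof obtains the upper bound from a singular initial state. Discarding a null set of initial states does not improve the radius, as the next theorem shows. Its proof is in Appendix B.

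**Theorem 7.** *Let $0<\alpha\le\pi/2$ and $\pi-\alpha<R\le\pi$. There are a fixed connected network with symmetric weights and constant frames in $B(1,\alpha)$ for which the attitude dynamics (7) has an exponentially stable equilibrium in the interior of $B(1,R)^n$ whose attitudes do not all represent the same rotation.*

### 4.3. Networks with directed spanning trees

A rooted network may contain a leader that observes nobody. Such a leader can remain near $-1$, where slightly different frames assign it very different logarithms.

**Theorem 8.** *Protocol (6) has the following properties.*

*(a) It guarantees consensus for $(\alpha,R)$ on rooted networks whenever*
$$R<\max\{\sigma-\alpha,\ \pi-\alpha-40\alpha^{2/3}\}.$$

*(b) Let $0<\kappa<(\pi/9)^{1/3}$. For all sufficiently small $\alpha>0$, a fixed rooted network of three agents, with unit weights and constant frames in $B(1,\alpha)$, fails to reach consensus from a nonempty open set of initial attitudes in $B(1,\pi-\kappa\alpha^{2/3})$.*

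*Consequently, $\pi-R_{\rm rt}(\alpha)=\Theta(\alpha^{2/3})$ as $\alpha\to0$.*

*Proof of (a).* First suppose that $R<R'<\sigma-\alpha$. A cap $B(o,\varrho)\subset B(1,R')$ lies in $B(c,R'+\alpha)$ for each $c\in B(1,\alpha)$. Hence $d(c,o)+\varrho<\sigma$, and (3) holds for that cap. In particular, $f_0$ is admissible on $B(1,R')$. For $z\in\mathcal K$, put
$$f_z(r)=\frac{1-\langle z,r\rangle}{\operatorname{Re}r-\cos R'}.\tag{9}$$
Its unique minimizer on $\mathcal K$ is $z$. Let $r,q\in\mathcal K$ be distinct with $f_z(q)\le f_z(r)=k$, so that $k>0$. The cap
$$\{x\in\mathbb S^3:\langle z+k,x\rangle\ge1+k\cos R'\}$$
lies in $B(1,R')$, contains $q$, and has $r$ on its boundary. At $r$, the differential of $f_z$ is a negative multiple of $\langle z+k,\cdot\rangle$. Thus $f_z$ is admissible by (3), and Lemma 5(b) applies.

Now suppose that $R<\pi-\alpha-40\alpha^{2/3}$. Then $\alpha<\pi/2$, so $f_0$ is admissible on a slightly larger cap by Lemma 2. Take $f_z=h\circ\log$, where
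$$h(y)=\frac{\pi^2-\langle y,\log z\rangle}{\sqrt{\delta(y)\,\delta(\log z)}}$$
is the hyperbolic cosine of the Klein distance from $y$ to $\log z$. In particular, $|dh(w)|\le\sqrt{h^2-1}\,\|w\|_y$. Direct differentiation gives $D^2h(v,v)=h\|v\|_y^2$ whenever $dh(v)=0$. By Lemma 3, at each critical point of $\tau\mapsto h(y(\tau))$ the second derivative is at least
$$\big(h-\sqrt{h^2-1}\big)\|y'\|_y^2>0.$$
If $f_z(q)\le f_z(r)$ and the derivative at $\tau=0$ were nonnegative, this function would first rise and then have an interior maximum. That is impossible. Hence $f_z$ is admissible, and Lemma 5(b) applies again.

*Proof of (b).* Agent $0$ observes nobody. Agents $1$ and $2$ observe agent $0$ and each other, with frames $\exp(\alpha\hat\imath)$ and $\exp(-\alpha\hat\imath)$. Write $\alpha=\pi\mu^3$, and introduce coordinates near $-1$ by
$$r=-\sqrt{1-|u|^2}+u,\qquad u=\pi\mu^3X+\pi\mu^2Z\hat k,\qquad X\in\operatorname{span}(\hat\imath,\hat\jmath),\quad Z>0.$$
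For $c=\exp(\pm\alpha\hat\imath)$, the imaginary part of $c^*r$ is
$$u'=\pi\mu^2\big(Z\hat k+\mu(X\pm\hat\imath)+O(\mu^3)\big).$$
Since $\log(c^*r)=(\pi-\arcsin|u'|)\,u'/|u'|$, we obtain
$$\frac1\pi\log(c^*r)=\hat k+\mu Y-\mu^2\Big(Z+\frac{|Y|^2}2\Big)\hat k+O(\mu^3),\qquad Y=\frac{X\pm\hat\imath}Z.$$
The remainder is analytic in $(\mu,X,Z)$. An affine change of an agent's chart does not change its control law. The followers' vector field thus extends smoothly to $\mu=0$, where their charts are $(Y,Z+|Y|^2/2)$.

Place the leader at $X=0$, $Z=Z_0$. Put $Y_1=(\hat\imath+X_1)/Z_1$ and $Y_2=(\hat\imath-X_2)/Z_2$. At $\mu=0$, for $\{i,j\}=\{1,2\}$,
$$\dot Y_i=P_i+S_i,\qquad\dot Z_i=Z_0+Z_j-2Z_i+\tfrac12\big(|P_i|^2+|S_i|^2\big),$$
where $P_i=\hat\imath/Z_0-Y_i$ and $S_i=2\hat\imath/Z_j-Y_1-Y_2$.

For $m>2$, choose
$$Z_0^3=\frac{4(m-1)}{9m^2},\qquad Z_1=Z_2=Z=mZ_0,\qquad Y_1=Y_2=\frac{(m+2)\hat\imath}{3Z}.$$
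Then $P_i=-S_i=b\hat\imath$, where $b=2(m-1)/(3Z)$ and $b^2=Z-Z_0$. This is therefore an equilibrium.

In its linearization, the $\hat\jmath$-components decouple and have eigenvalues $-1$ and $-3$. Put $\nu=2b/Z^2=3/m$. The remaining symmetric and antisymmetric perturbations have matrices
$$\begin{bmatrix}-3&-2/Z^2\\b&\nu-1\end{bmatrix},\qquad\begin{bmatrix}-1&2/Z^2\\-b&-3-\nu\end{bmatrix}.$$
Both traces are negative, and the determinants $3-2\nu$ and $3+2\nu$ are positive. The equilibrium is thus exponentially stable. It persists, with a uniform neighborhood of attraction, for small $\mu$ and small displacements of the leader.

For small $\mu$ the agent farthest from $1$ is the leader, at distance $\pi-\arcsin(\pi^{1/3}Z_0\alpha^{2/3})$. Since $Z_0\to9^{-1/3}$ as $m\downarrow2$, we can choose $m$ with $\pi^{1/3}Z_0>\kappa$. ∎

**Corollary 9.** *Suppose that agents measure only rotations and use principal logarithms. If $R+\alpha<\pi/2$, consensus is guaranteed on rooted networks.*

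*Proof.* Theorem 8(a) applies. On the invariant cap $\operatorname{Re}(c_i^*r_j)>0$, so the logarithms in (6) are the principal ones. ∎

In rotation angles, the frame error and the attitude radius must add to less than $180^\circ$. Taking $\alpha=0$ gives the radius $180^\circ$. Taking body frames $c_i=r_i$, with $\alpha$ slightly larger than $R$, gives $90^\circ$. The two radii in [2] thus lie on one trade-off line.

### 4.4. A protocol with optimal radius

Replace the attitude logarithm in (1) by the Cayley map $(r-1)(r+1)^{-1}$. These are the modified Rodrigues parameters, long used for synchronization in a common frame [13]. Differentiating gives (7) with $F$ replaced by
$$\widetilde F(c,r,q)=(q-r)(q+c)^{-1}(r+c).\tag{10}$$

**Theorem 10.** *Protocol (10) guarantees consensus on rooted networks whenever $R+\alpha<\pi$.*

*Proof.* The inverse chart is $r=(1-|y|^2+2y)/(1+|y|^2)$. In the notation of Lemma 2,
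$$(1+|y|^2)\big(\cos\varrho-\langle o,r\rangle\big)=(\cos\varrho+\cos\beta)|y|^2-2\sin\beta\,\langle e,y\rangle+\cos\varrho-\cos\beta.$$
This is strictly convex whenever $\beta+\varrho<\pi$, so (3) holds for $\widetilde F$ on every such cap. The proof of Lemma 5 applies unchanged, because $\widetilde F$ is smooth and equals $q-r+O(|q-r|^2)$. Now repeat the argument using (9), with $\pi$ in place of $\sigma$. ∎

The matching obstruction is a degree argument in the spirit of Bhat and Bernstein [14]. Consider any protocol, possibly dynamic, time-varying or centralized. Let all agents use the same constant frame with attitude $c$, and fix the initial measured positions and controller states. Call the protocol *continuous and reference-free* if the measured attitudes $c^*r_i(t)$ are then continuous functions of $t$ and of the $c^*r_j(0)$, wherever defined, with no other dependence on $c$.

**Theorem 11.** *Let $n\ge2$ and $R+\min\{\alpha,R\}\ge\pi$. For every continuous reference-free protocol and every $t\ge0$, there are $c\in B(1,\alpha)$ and initial attitudes in $B(1,R)$ such that either the solution does not exist on $[0,t]$, or agents $1$ and $2$ differ by a half-turn at time $t$.*

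*Proof.* Given $q\in\mathbb S^3$, choose $c^*$ on a shortest arc from $1$ to $q$, with $d(1,c^*)\le\min\{\alpha,R\}$ and $d(c^*,q)\le R$. The initial attitudes $(cq,c,\dots,c)$ are allowed and are measured as $(q,1,\dots,1)$. If all these solutions exist on $[0,t]$, the map $q\mapsto r_2(t)^*r_1(t)$ is homotopic to the identity of $\mathbb S^3$. It is therefore onto, and takes the value $\hat\imath$. ∎

For $\alpha\le\pi/2$, uniform convergence is thus impossible once $R\ge\pi-\alpha$, even if the agents happen to share a frame. Below that radius, (10) converges uniformly in this situation, since it is linear in the shared chart. For $\alpha>\pi/2$, Theorem 11 bounds the radius by $\pi/2$, which relative protocols attain [4].

**Corollary 12.** *Let the frames lie in $B(1,\alpha)$, and let each agent choose the sign of its initial attitude so that $\operatorname{Re}(c_i^*r_i)\ge0$. Consensus is reached from every physical initial configuration in each of the following cases:*

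1. *protocol (6), a strongly connected network, and $\alpha<\pi/4$;*
2. *protocol (6), a rooted network, and $\alpha<\sigma/2-\pi/4$;*
3. *protocol (10), a rooted network, and $\alpha<\pi/4$.*

*Proof.* The initial attitudes lie in $B(1,\pi/2+\alpha)$. Apply Theorems 6, 8 and 10. ∎

In these cases the signs of the measurements can be found locally. Agent $j$ transmits $c_j^*r_j$, and agent $i$ selects the sign of its own measurement that has positive inner product with it. This is correct because $\langle c_i^*r_j,c_j^*r_j\rangle=\langle c_i,c_j\rangle>0$.

## 5. Consensus-Based Formation Control

We follow the reduction of [1]. Let $\underline\delta_i(t)$ be the desired pose of agent $i$ relative to the center of the formation, assumed continuously differentiable. The agent's opinion of the center is $\underline z_i=\underline x_i\underline\delta_i^*$. If it also knows the offsets of its neighbors, it can compute $\underline c_i^*\underline z_j$ from its measurements.

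**Corollary 13.** *Let $\underline u_i$ be the pose velocity prescribed by (6) or (10), evaluated at the opinions, and apply*
$$\dot{\underline x}_i=\underline u_i\underline\delta_i+\underline z_i\dot{\underline\delta}_i.\tag{11}$$
*Under the convergence hypotheses of Theorem 6, 8(a) or 10, imposed on the opinions, all opinions converge exponentially to one constant center.*

*Proof.* Since $\underline\delta_i\underline\delta_i^*=1$, we have $\dot{\underline z}_i=\underline u_i+\underline z_i\frac d{dt}(\underline\delta_i\underline\delta_i^*)=\underline u_i$. ∎

A holonomic mobile manipulator can realize (11) through the pseudoinverse of its whole-body Jacobian, expressed in its own frame, as long as that Jacobian has rank six.

## 6. Numerical Examples

The table evaluates the formulas above in rotation angles. These range up to $360^\circ$ because quaternions double cover the rotations. No simulation is involved.

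| Frame error $2\alpha$ | Logarithm, strongly connected (exact) | Logarithm, rooted (lower bound) | Cayley, rooted |
|---|---|---|---|
| $0^\circ$ | $360^\circ$ | $360^\circ$ | $360^\circ$ |
| $10^\circ$ | $350^\circ$ | $295.8^\circ$ | $350^\circ$ |
| $60^\circ$ | $300^\circ$ | $245.8^\circ$ | $300^\circ$ |
| $180^\circ$ | $180^\circ$ | $125.8^\circ$ | $180^\circ$ |
| $245^\circ$ | about $65^\circ$ | $60.8^\circ$ | $115^\circ$ |

In Corollary 12, cases 1 and 3 tolerate any frame errors below $90^\circ$. Case 2 tolerates about $62.9^\circ$.

## 7. Conclusion

Logarithmic pose consensus does not require a common inertial frame. On strongly connected networks, frame errors of up to a half-turn cost only the margin needed to keep the logarithms defined. With spanning trees alone, small errors cost a margin of order $\alpha^{2/3}$, and the Cayley map removes this additional loss.

The exact function $R_{\rm rt}$ remains unknown. Our bounds place the lower and upper limits of $(\pi-R_{\rm rt}(\alpha))/\alpha^{2/3}$ between $0.70$ and $40$. The analysis is kinematic and excludes measurement noise and delays. As in [1], the protocols that use signed quaternions may exhibit unwinding.

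## Appendix A. Auxiliary facts and proofs

**Fact 14.** *For $\beta\in(\pi/2,\pi)$, equation (2) has exactly one root in $(0,\pi-\beta)$. Its left side is smaller than $\sin\beta$ before the root and larger after it. The function $\varrho^*$ is nonincreasing on $[0,\pi)$.*

*Proof.* The left side is $0$ at $\varrho=0$ and exceeds $\sin\beta$ at $\varrho=\pi-\beta$. With $D=\beta-\varrho$, its logarithmic derivative at any root is
$$\cot\varrho+\cot D-\frac1D=\frac D{\sin^2D}-\frac1D>0.$$
Every root is thus an upward crossing, so there is only one. Increasing $\beta$ increases the left side of (2) and decreases the right side. Together with $\varrho^*(\beta)\le\pi-\beta$, this gives monotonicity. ∎

For a pure unit quaternion $e$, let $\mathcal T_tq=\exp(te/2)\,q\exp(te/2)$. This rotates the plane $\operatorname{span}(1,e)$ through the angle $t$ and fixes its orthogonal complement. If $c=\exp(\beta e)$, the charts $y\mapsto c\exp y$ and $y\mapsto\mathcal T_\beta\exp y$ differ by a linear rotation of $y$. They therefore define the same segments (1).

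**Proof of Lemma 3.** The hypothesis forces $\alpha<\pi/2$, so the inclusion follows from the convexity in Lemma 2. If $\alpha=0$, then $y''=0$. Assume $\alpha>0$, and write $c=\exp(\beta e)$ with $0\le\beta\le\alpha$.

The curve $y(\tau)$ is the image of a straight line under $\log\circ\,\mathcal T_\beta\circ\exp$. This map is the time-$\beta$ flow of
$$V(y)=e+\psi W,\qquad W=\langle e,y\rangle y-|y|^2e,\qquad\psi=\frac{1-|y|\cot|y|}{|y|^2}=\sum_{m\ge1}\frac2{m^2\pi^2-|y|^2}.$$
Since $\mathcal T_t$ moves points at speed at most one, $|y|\le R+\alpha$ throughout this deformation. Hence $\delta\ge40\pi\alpha^{2/3}$.

We drop the base point from the Klein norm. Its definition gives
$$|v|\le\sqrt\delta\,\|v\|,\qquad|\langle y,v\rangle|\le\delta\|v\|,\qquad\|v\|\le\pi|v|/\delta.$$
Let $\|v\|=1$. Since $m^2\pi^2-|y|^2\ge m^2\delta$, termwise differentiation yields
$$\psi\le\frac{\pi^2}{3\delta},\qquad|\partial_v\psi|\le2\psi,\qquad|\partial_v^2\psi|\le8\psi.$$
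As $W\perp y$, we have $\|W\|\le\pi^2/\sqrt\delta$. Each of
$$\partial_vW=\langle e,v\rangle y+\langle e,y\rangle v-2\langle y,v\rangle e,\qquad\partial_v^2W=2\langle e,v\rangle v-2|v|^2e$$
has norm at most $4\pi^2/\sqrt\delta$. With $\Lambda=\pi^4/(3\delta^{3/2})$, it follows that
$$\|V\|\le\tfrac43\Lambda,\qquad\|\partial_vV\|\le6\Lambda,\qquad\|\partial_v^2V\|\le28\Lambda.$$
Moving the base point in a direction $u$, with an arbitrary vector $v$ fixed, gives
$$\big|\partial_u\|v\|^2\big|=\left|\frac{2\langle y,u\rangle|v|^2+2\langle y,v\rangle\langle u,v\rangle}{\delta^2}+\frac{4\langle y,u\rangle\langle y,v\rangle^2}{\delta^3}\right|\le6\|u\|\|v\|^2.$$

Now let $v$ and $w$ be the first and second $\tau$-derivatives of the deforming curve. They satisfy $\dot v=DV\,v$ and $\dot w=DV\,w+D^2V(v,v)$, with $v\ne0$ and $w(0)=0$. The estimates above give, almost everywhere,
$$\frac d{dt}\|v\|\ge-10\Lambda\|v\|,\qquad\frac d{dt}\|w\|\le10\Lambda\|w\|+28\Lambda\|v\|^2.$$
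Thus $\chi=\|w\|/\|v\|^2$ satisfies $\dot\chi\le30\Lambda(1+\chi)$, and
$$\ln(1+\chi(\beta))\le\frac{10\pi^{5/2}}{40^{3/2}}<0.692<\ln2.$$
Hence $\chi(\beta)\le1$. ∎

## Appendix B. A stable deadlock on an undirected graph

We prove Theorem 7. Let $E=\{\pm\hat\imath,\pm\hat\jmath,\pm\hat k\}$, $0<\eta_1<\eta_2<\pi/3$ and $N\ge6$. The network consists of two cliques, each with internal weights $1/\mu$.

- The first has six agents, with frames $\exp(\eta_1e)$ for $e\in E$. They lie near $1$, with coordinate $u=\operatorname{Im}r$.
- The second has six agents with frames $\exp(\eta_2e)$ for $e\in E$, and $N-6$ further agents with frame $\exp(\eta_2\hat\imath)$. They lie near $-1$, with coordinate $v=-\operatorname{Im}r$.

For each $e\in E$, an undirected edge joins the two agents labeled $e$. Its weight is $1+\omega$ for $e=\hat\imath$ and $1$ otherwise.

*One edge.* Write $r=\sqrt{1-|w|^2}\exp(\theta e)+w$, with $w\perp1,e$ and $|\theta-\eta|<\pi$. In the chart $y\mapsto\mathcal T_\eta\exp y$, this point has coordinate
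$$(\theta-\eta)e+s(\theta-\eta)w+O(|w|^2).$$
To first order in $(w,w')$, an agent with frame $\exp(\eta e)$ that observes $(\theta',w')$ with unit weight therefore obeys
$$\dot\theta=\theta'-\theta,\qquad\dot w=\frac{s(\theta'-\eta)}{s(\theta-\eta)}w'-w-(\theta'-\theta)\Big(\frac1{\theta-\eta}-\cot(\theta-\eta)\Big)w.$$
Let $\parallel$ and $\perp$ denote components relative to $e$. To first order, $(\theta,w)$ equals $(\langle e,u\rangle,u_\perp)$ in the first clique and $(\pi+\langle e,v\rangle,-v_\perp)$ in the second. Per unit weight, the edge labeled $e$ thus contributes
$$\begin{aligned}\dot u&=\pi e+(v-u)_\parallel+\Big(\frac\pi{\eta_1}-1\Big)(u-v)_\perp-\pi\cot\eta_1\,u_\perp,\\ \dot v&=-\pi e+(u-v)_\parallel+\frac{\eta_2}{\pi-\eta_2}(v-u)_\perp+\pi\cot\eta_2\,v_\perp,\end{aligned}$$
up to second-order terms.

*The averaged system.* Place all agents of each clique at one point and average their velocities. Over $E$, the parallel projections sum to $2I$ and the perpendicular ones to $4I$. Up to second-order terms in $(u,v,\omega)$, we obtain
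$$\begin{aligned}6\dot u&=\pi\omega\hat\imath-2k_1(u-v)-4\pi\cot\eta_1\,v,\\ N\dot v&=-\pi\omega\hat\imath+2k_2(u-v)+4\pi\cot\eta_2\,v,\end{aligned}\tag{12}$$
where
$$k_1=3-2\pi\Big(\frac1{\eta_1}-\cot\eta_1\Big),\qquad k_2=1-\frac{2\eta_2}{\pi-\eta_2}>0.$$
At $\omega=0$ the origin is an equilibrium, and its Jacobian consists of three copies of one $2\times2$ matrix. The determinant of this matrix has the sign of $k_2\cot\eta_1-k_1\cot\eta_2$, and its trace is $-k_1/3+O(1/N)$.

Fix $\eta_2$. Since $k_1\to3$ as $\eta_1\to0$, choosing $\eta_1$ small and then $N$ large makes the Jacobian Hurwitz. The equilibrium persists for small $\omega$. Its derivatives $du/d\omega$ and $dv/d\omega$ at $\omega=0$ differ, since otherwise (12) would force $\cot\eta_1=\cot\eta_2$. Fix a small $\omega>0$. The equilibrium then has $u\ne v$, so the two cliques represent different rotations.

*The full network.* In a clique of size $m$, write each agent's coordinate as the clique mean plus $\mu\xi_i$, with $\sum_i\xi_i=0$. Since $F=q-r+O(|q-r|^2)$, the internal edges contribute $-m\xi_i+O(\mu)$ to that agent's velocity. The means therefore obey the averaged system up to $O(\mu)$, while
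$$\mu\dot\xi_i=-m\xi_i+b_i-\bar b+O(\mu).$$
Here $b_i$ is the contribution of the agent's external edge, if any, evaluated at the means, and $\bar b$ is the clique average of the $b_i$.

These right-hand sides are smooth at $\mu=0$, where their Jacobian is block triangular and invertible. The implicit function theorem gives a nearby equilibrium for small $\mu>0$. By the two-time-scale eigenvalue theorem [15, Ch. 2], its slow eigenvalues tend to those of the averaged system, and its fast eigenvalues are $(-m+o(1))/\mu$ with $m\in\{6,N\}$. It is therefore exponentially stable.

*Placement.* Choose $\alpha'\in(\pi-R,\alpha)$, carry out the construction with $\eta_2<\alpha-\alpha'$, and multiply all frames and attitudes on the left by $\exp(\alpha'\hat\imath)$. The frames then lie in $B(1,\alpha)$. For small $\omega$ and $\mu$, the distances of the attitudes from $1$ are arbitrarily close to $\alpha'$ or $\pi-\alpha'$, both of which are smaller than $R$. ∎
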